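\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OL}{\mathcal{O}_L}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bB}{\bm{B}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bphi}{\bm{\phi}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
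\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{The largest eigenvalues of sparse stochastic block models\\ from one step of the power method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density estimator of Ferguson and Meyer for graph-valued data rests on a central limit theorem, and an expansion of the mean, for the largest adjacency eigenvalues of a sparse stochastic block model. We give a short, self-contained proof of both. One step of the power method produces a vector whose Rayleigh quotient is already accurate below the scale of the fluctuations, and a count of walks of bounded length controls every error term. The argument also sharpens the error in the mean and proves the convergence of covariances, which Ferguson and Meyer assume.
\end{abstract}
\end{frontmatter}

\section{Introduction.}

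A sample of large graphs can be summarized by the mean and covariance of the largest eigenvalues of the adjacency matrices. Ferguson and Meyer \cite{FM} use these two statistics to fit a stochastic block model whose parameters are themselves random. The fit is justified by Theorem 1 of \cite{FM}, which states that the largest eigenvalues of a block model are asymptotically jointly Gaussian and locates their means. That theorem is taken from Chakrabarty, Chakraborty and Hazra \cite{CCH}. Corollary 1 and Lemmas 1 and 2 of \cite{FM} then convert it into the moment equations of the estimator.

We prove all four statements from first principles. As in \cite{FM}, the graphs have $n$ vertices and the edge probabilities have order $\omega=\omega_n$, where
\begin{equation}\label{eq:range}
n^{-2/3}\ll\omega\ll1 .
\end{equation}

The proof combines two observations: (1) multiplying an eigenvector of the expected adjacency matrix once by the random adjacency matrix gives a vector whose residual, after normalization, has order $1$; (2) the error of a Rayleigh quotient is the squared residual divided by the spectral gap, and here the gap has order $n\omega$. The error is therefore $1/(n\omega)$. The eigenvalue fluctuates on the scale $\sqrt\omega$, and $1/(n\omega)\ll\sqrt\omega$ is exactly the lower bound in (\ref{eq:range}).

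\section{State of the Art.}

F\"uredi and Koml\'os \cite{FK} proved that the largest eigenvalue of a dense Erd\H{o}s-R\'enyi graph is asymptotically normal. Their result was extended to average degrees at least $n^{\delta}$ by Janson \cite{J} (see also \cite{D}), and to polylogarithmic degrees by Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY}. Dense block models are treated in \cite{T}, and general matrices with diverging spikes in \cite{FFHL}.

The proof on which \cite{FM} relies is that of \cite{CCH}, which covers general kernels of finite rank and degrees $n\omega\gg(\log n)^\xi$ with $\xi>8$. It identifies each outlier with an eigenvalue of a small random matrix that depends on the outlier itself, expands a resolvent to order $\log n$, and compares the resulting random fixed point equation with a deterministic one. It needs a sharp bound on the norm of the noise, and tail bounds for powers of the noise up to order $\log n$. Resolvent series are also the basis of \cite{T} and of the recent work \cite{BCH}.

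The idea of approximating the top eigenvector by the vector of row sums, which is one step of the power method, goes back to \cite{FK}, the closest ancestor of our proof. The power method is applied to eigenvectors of low rank models in \cite{ALMPST}. The quadratic error bound for Rayleigh quotients is due to Temple \cite{Te} and Kato \cite{K}. Cape, Tang and Priebe \cite{CTP} apply it to random graphs with the unperturbed eigenvectors as trial vectors (see also \cite{Aa}). That choice leaves an error of order at least one, which is too large here. Our count of walks is the standard moment method, and is the bounded-length case of estimates used in \cite{EKYY,CCH}.

\section{Main Contributions.}

We show that these classical tools give one explicit expansion of each eigenvalue, Proposition \ref{prop:main}, with a remainder that is small in every moment. The limit law, the mean and the covariance are all read off from it. The proof has no resolvent, infinite series, fixed point equation or exponential tail bound. Apart from elementary linear algebra and probability, it quotes only Weyl's inequality and the Lindeberg central limit theorem.

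The conclusions are stronger than those of \cite{FM} in two respects. The error in the mean improves from $\sqrt\omega+1/(n\omega)$ to $\omega+1/(n\omega)$. The covariance of the eigenvalues is also shown to converge, with a rate, to that of the Gaussian limit. This convergence is an explicit assumption in \cite{FM}, so the moment equations of the estimator no longer depend on it.

Theorem \ref{thm:main}, Corollary \ref{cor:finite} and Lemmas \ref{lem:first} and \ref{lem:J} below carry the same numbers as their counterparts in \cite{FM}. The comparison with the sample Fr\'echet variance in \cite[Section 6]{FM} is independent of these results and is not considered.

\section{Notations.}

The eigenvalues of a real symmetric matrix $\bm H$ are $\lambda_1(\bm H)\ge\lambda_2(\bm H)\ge\cdots$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\circ$ is the componentwise product. We set
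\[
d=n\omega,\qquad \eta_n=\frac{\omega+1/d}{\sqrt\omega}=\sqrt\omega+\frac1{n\omega^{3/2}} .
\]
Condition (\ref{eq:range}) says that $\eta_n\to0$. It is assumed everywhere except in \ref{app:sparse}.

\subsection{Stochastic Block Models}

Fix positive numbers $s_1,\dots,s_c$ with sum $1$, and partition $[0,1]$ into consecutive intervals $S_1,\dots,S_c$ of these lengths. Let $\bM_f$ be a symmetric $c\times c$ matrix with entries in $[0,1]$, and let the kernel $f$ equal $(\bM_f)_{kl}$ on $S_k\times S_l$. Vertex $a\in\{1,\dots,n\}$ lies in block $k$ if $a/n\in S_k$, so block $k$ has $n_k=ns_k+\cO(1)$ vertices.

\begin{definition}
The adjacency matrix $\bA$ of the block model is symmetric with zero diagonal, and its entries $A_{ab}$, $a<b$, are independent Bernoulli variables with means $\omega f(a/n,b/n)$. We write $\bW=\bA-\E\bA$.
\end{definition}

Let $\bM$ have entries $M_{kl}=\sqrt{s_ks_l}\,(\bM_f)_{kl}$, eigenvalues $\theta_1\ge\dots\ge\theta_c$, and orthonormal eigenvectors $\bv_1,\dots,\bv_c$. Its Frobenius norm is at most $1$, so $|\theta_j|\le1$. For $x\in S_k$ and $a$ in block $k$, define
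\begin{equation}\label{eq:vectors}
r_j(x)=\frac{\bv_j(k)}{\sqrt{s_k}},\qquad
\be_j(a)=\frac{r_j(a/n)}{\sqrt n},\qquad
\bu_j(a)=\frac{\bv_j(k)}{\sqrt{n_k}} .
\end{equation}
The functions $r_j$ are orthonormal, and the spectral decomposition of $\bM$ reads
\begin{equation}\label{eq:f}
f(x,y)=\sum_{j=1}^c\theta_jr_j(x)r_j(y).
\end{equation}
Thus $\theta_j$ and $r_j$ are the eigenvalues and eigenfunctions of the integral operator with kernel $f$. The vectors $\bu_j\in\mathbb R^n$ are exactly orthonormal, and $\bu_j(a)=(1+\cO(1/n))\,\be_j(a)=\cO(n^{-1/2})$. Finally, let
\[
T_{jl}=\int_0^1\!\!\int_0^1 r_j(x)r_l(x)f(x,y)\,dx\,dy,\qquad
\Gamma_{ij}=2\int_0^1\!\!\int_0^1 r_i(x)r_i(y)r_j(x)r_j(y)f(x,y)\,dx\,dy .
\]

\begin{definition}
Fix $\gamma>0$. The set $\cI$ of separated indices consists of those $i$ for which $\theta_i\ge\gamma$ and $|\theta_i-\theta_j|\ge\gamma$ for all $j\neq i$.
\end{definition}

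\begin{remark}
The setting of \cite{FM} is $\cI=\{1,\dots,c\}$. Positivity of the eigenvalues is inherited from \cite{CCH}, and their separation is declared as a model assumption in \cite[Appendix D.1]{FM}. At a repeated eigenvalue the limit need not be Gaussian \cite[Remark 2.3]{CCH}.
\end{remark}

\subsection{Orders of Magnitude}

All estimates are for large $n$. Implied constants depend only on $s_1,\dots,s_c$, on $\gamma$, and on any fixed exponents. In particular, the estimates are uniform in $\bM_f$.

\begin{definition}
A random variable $X$ is $\OL(\alpha)$ if $(\E|X|^\ell)^{1/\ell}=\cO(\alpha)$ for every fixed $\ell\ge1$.
\end{definition}
By the triangle and Cauchy-Schwarz inequalities, such bounds can be added and multiplied like deterministic ones.

\section{The largest eigenvalues of a stochastic block model}

Up to a small remainder, each separated eigenvalue is a constant plus a linear function of the edges.

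\begin{proposition}\label{prop:main}
For $i\in\cI$,
\begin{equation}\label{eq:main}
\lambda_i(\bA)=d\theta_i+\frac{T_{ii}}{\theta_i}+\bu_i^T\bW\bu_i+\OL\Big(\omega+\frac1d\Big).
\end{equation}
\end{proposition}
We prove this in \ref{app:expansion}. The linear term is a sum of independent variables, and the remainder is $\OL(\eta_n\sqrt\omega)$. This leads to the main theorem.

\begin{theorem}\label{thm:main}
\hfill
\begin{enumerate}
\item[(a)] The vector $\big(\omega^{-1/2}(\lambda_i(\bA)-\E\lambda_i(\bA)):i\in\cI\big)$ converges in distribution to a centered Gaussian vector $(Z_i:i\in\cI)$ with $\Cov(Z_i,Z_j)=\Gamma_{ij}$.
\item[(b)] For $i,j\in\cI$, we have $\omega^{-1}\Cov(\lambda_i(\bA),\lambda_j(\bA))=\Gamma_{ij}+\cO(\eta_n)$.
\item[(c)] Let $i\in\cI$, and suppose $\theta_c\ge0$, so that the square roots below are real. If $\bB$ is a symmetric $c\times c$ matrix with entries
\[
b_{jl}=\sqrt{\theta_j\theta_l}\;d\;\be_j^T\be_l+\theta_i^{-2}\sqrt{\theta_j\theta_l}\;d^{-1}\,\be_j^T\E[\bW^2]\be_l+\cO(1/d),
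\]
then $\E\lambda_i(\bA)=\lambda_i(\bB)+\cO(\omega+1/d)$.
\end{enumerate}
\end{theorem}

The limiting covariance and the mean can be computed from the $c\times c$ matrix $\bM$.

\begin{corollary}\label{cor:finite}
We have $\Gamma_{ij}=2(\bv_i\circ\bv_j)^T\bM_f(\bv_i\circ\bv_j)$. In the setting of Theorem \ref{thm:main}(c), let $\bB^*=d\,\diag(\theta_1,\dots,\theta_c)+\bm K$, where
\begin{equation}\label{eq:K}
K_{jl}=\theta_i^{-2}\sqrt{\theta_j\theta_l}\;T_{jl}
=\theta_i^{-2}\sqrt{\theta_j\theta_l}\sum_{k=1}^c\theta_k\sum_{m=1}^c\frac{\bv_j(m)\bv_l(m)\bv_k(m)}{\sqrt{s_m}}\sum_{w=1}^c\sqrt{s_w}\,\bv_k(w).
\end{equation}
Then $\E\lambda_i(\bA)=\lambda_i(\bB^*)+\cO(\omega+1/d)=\lambda_i(\bB^*)+o(\sqrt\omega)$.
\end{corollary}
Both statements are deduced from (\ref{eq:main}) in \ref{app:theorem}.

\section{Random parameter stochastic block models}

We now specialize to the weakly coupled communities used by the estimator. Let $\bM_f$ have diagonal $\bp=(p_1,\dots,p_c)$ and all other entries equal to $q=\epsilon p_{\min}$, where $p_{\min}=\min_ip_i$. We express the separation assumption of \cite{FM} as
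\begin{equation}\label{eq:sep}
s_ip_i-s_{i+1}p_{i+1}\ge2\gamma\quad(1\le i<c),\qquad s_cp_c\ge2\gamma,\qquad 0\le\epsilon\le\gamma/2 .
\end{equation}

\begin{lemma}\label{lem:first}
Under (\ref{eq:sep}), $\cI=\{1,\dots,c\}$ and, uniformly in $\bp$ and $\epsilon$,
\[
\xi_i(\bp):=\frac{\E\lambda_i(\bA)}{ds_i}-p_i=\cO\Big(\epsilon^2p_{\min}^2+\frac1d\Big),\qquad
\Gamma_{ij}=2p_i\delta_{ij}+\cO(\epsilon^2p_{\min}^2).
\]
\end{lemma}

In the random parameter model, a vector $\bm P=(P_1,\dots,P_c)$ is drawn from a distribution $J$ on $[0,1]^c$, and $\bA$ is then drawn from the block model with $\bp=\bm P$. The first two moments of the eigenvalues $\lambda_i=\lambda_i(\bA)$, taken over both draws, determine those of $J$ as follows.

\begin{lemma}\label{lem:J}
If (\ref{eq:sep}) holds $J$-almost surely, then
\begin{align}
\frac{\E\lambda_i}{n\omega s_i}&=\E_JP_i+\cO\Big(\epsilon^2+\frac1{n\omega}\Big),\label{eq:J1}\\
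\frac{\Cov(\lambda_i,\lambda_j)}{n^2\omega^2s_is_j}-\delta_{ij}\frac{2\,\E\lambda_i}{n^3\omega^2s_i^3}
&=\Cov_J\big(P_i+\xi_i(\bm P),\,P_j+\xi_j(\bm P)\big)+\cO\Big(\frac{\epsilon^2+\eta_n}{n^2\omega}\Big).\label{eq:J2}
\end{align}
\end{lemma}
The two lemmas are proved in \ref{app:J}.

\begin{remark}
For fixed $\epsilon>0$ and large $n$ we have $\eta_n\le\epsilon^2$, which gives the error $\cO(\epsilon^2/(n^2\omega))$ stated in \cite{FM}. Lemma 2 of \cite{FM} is printed with a plus sign on the left of (\ref{eq:J2}). The minus sign, which Algorithm 1 of \cite{FM} uses, is the correct one: when $J$ is a point mass, the two terms on the left must cancel to leading order.
\end{remark}

\section{Conclusions}

In the range (\ref{eq:range}), a single Rayleigh quotient determines the law, the mean and the covariance of the separated eigenvalues of a block model. Its error is bounded in every moment and uniformly in the parameters, so it can be averaged over a random parameter. For sparser graphs the same quotient still gives the mean, but its error bound exceeds the fluctuations. \ref{app:sparse}, on which none of the results above depend, adds a short variance estimate that carries the central limit theorem down to $n\omega\gg\log n$.

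\appendix
\begin{center}\textbf{Appendix}\end{center}

The two tools are proved in \ref{app:classical}. They yield Proposition \ref{prop:main} in \ref{app:expansion}, and the main theorem with its corollary in \ref{app:theorem}. \ref{app:J} treats the random parameter model, and \ref{app:sparse} treats sparser graphs.

\section{Classical results}\label{app:classical}

Weyl's inequality states that $|\lambda_k(\bm H+\bm E)-\lambda_k(\bm H)|\le\|\bm E\|$ for all $k$ and all real symmetric $\bm H,\bm E$; see \cite{SS}. Our first tool is a form of the Kato-Temple inequality \cite{Te,K}.

\begin{lemma}\label{lem:KT}
Let $\bm H,\bm E$ be real symmetric, $m=\lambda_i(\bm H)$ and $g>0$. Suppose that $|\lambda_k(\bm H)-m|\ge2g$ for all $k\ne i$ and that $\|\bm E\|\le g$. Put $t=\lambda_i(\bm H+\bm E)-m$. Then every vector $\bx$, with residual $\by=(\bm H+\bm E)\bx-m\bx$, satisfies
\begin{equation}\label{eq:KT}
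\big|\,t\|\bx\|^2-\bx^T\by\,\big|\le 2\|\by\|^2/g .
\end{equation}
In particular, if $\bx$ is a unit eigenvector of $\bm H$ for $m$, then
\begin{equation}\label{eq:KT1}
|t-\bx^T\bm E\bx|\le2\|\bm E\bx\|^2/g .
\end{equation}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:KT}}
Let $t_k=\lambda_k(\bm H+\bm E)-m$, and let $x_k$ be the coordinates of $\bx$ in a corresponding orthonormal eigenbasis. For $k\ne i$, Weyl's inequality gives $|t|\le g\le|t_k|$, so $|t-t_k|\le2t_k^2/g$. This also holds for $k=i$. Hence
\[
\big|\,t\|\bx\|^2-\bx^T\by\,\big|=\Big|\sum_k(t-t_k)x_k^2\Big|\le\frac2g\sum_kt_k^2x_k^2=\frac2g\|\by\|^2 .
\]
\end{proofof}

The second tool is a count of walks of fixed length.

\begin{lemma}\label{lem:walks}
Fix $k\ge1$, and let $Q=\bu^T\bW^k\bu'$, where $\bu,\bu'$ are deterministic vectors with entries $\cO(n^{-1/2})$. If $1\le d\le n$, then
\[
\E\tr\bW^k=\cO(nd^{\lfloor k/2\rfloor}),\qquad
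Q-\E Q=\OL(d^{k/2}n^{-1/2}),\qquad
Q=\OL(d^{\lfloor k/2\rfloor}).
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:walks}}
The entries of $\bW$ are centered, and $|\E W_{ab}^j|\le\omega$ for all $j\ge1$. For a walk $w=(a_0,\dots,a_k)$ in the complete graph, put $W_w=W_{a_0a_1}\cdots W_{a_{k-1}a_k}$. Then $\E W_w=0$ unless every edge of $w$ is traversed at least twice. In that case $w$ has $h\le k/2$ distinct edges and at most $h+1$ vertices. For each $h$ there are $\cO(n^{h+1})$ such walks, each with $|\E W_w|\le\omega^h$. Thus $\sum_w|\E W_w|=\cO(nd^{\lfloor k/2\rfloor})$. This gives the first bound, and also $\E Q=\cO(d^{\lfloor k/2\rfloor})$.

For fixed even $\ell$,
\[
\E(Q-\E Q)^\ell\le\cO(n^{-\ell})\sum_{w_1,\dots,w_\ell}\Big|\E\prod_{j=1}^\ell(W_{w_j}-\E W_{w_j})\Big| .
\]
By independence, a term vanishes if some edge is traversed only once in total, or if some walk shares no edge with the others. In the remaining terms, the union of the walks has $h\le k\ell/2$ edges and at most $\ell/2$ components, hence at most $h+\ell/2$ vertices. For each $h$ there are $\cO(n^{h+\ell/2})$ such terms. Each is at most $2^\ell\omega^h$, because after the product is expanded every edge contributes at least one moment to every summand. The total is $\cO(n^{-\ell/2}d^{k\ell/2})$, which is the second bound.

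The third bound follows by adding $\E Q$, since $d^{k/2}n^{-1/2}\le d^{(k-1)/2}\le d^{\lfloor k/2\rfloor}$.
\end{proofof}

\section{Proof of Proposition \ref{prop:main}}\label{app:expansion}

We first record two second moments. For $a\ne b$ we have $\Var(A_{ab})=\omega f(a/n,b/n)+\cO(\omega^2)$. Summing block by block, with $n_k=ns_k+\cO(1)$ and $1/n\le\omega$, gives
\begin{align}
\frac1d\,\bu_j^T\E[\bW^2]\bu_l&=\frac1d\sum_{a\ne b}\bu_j(a)\bu_l(a)\Var(A_{ab})=T_{jl}+\cO(\omega),\label{eq:T}\\
\frac1\omega\Cov(\bu_i^T\bW\bu_i,\bu_j^T\bW\bu_j)&=\frac2\omega\sum_{a\ne b}\bu_i(a)\bu_i(b)\bu_j(a)\bu_j(b)\Var(A_{ab})=\Gamma_{ij}+\cO(\omega).\label{eq:Gamma}
\end{align}
The same estimates hold with the vectors $\be_j$ in place of the $\bu_j$.

Now fix $i\in\cI$ and write
\[
\bu=\bu_i,\qquad m=d\theta_i,\qquad g=\gamma d/2,\qquad Q_k=\bu^T\bW^k\bu .
\]

\step{Step 1: The expected matrix.}
Let $\bA_0=d\sum_j\theta_j\bu_j\bu_j^T$. Then $\bA_0\bu=m\bu$, $m=\lambda_i(\bA_0)\ge2g$, and all other eigenvalues of $\bA_0$ are at distance at least $2g$ from $m$. For $a$ in block $k$ and $b$ in block $l$,
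\[
(\bA_0)_{ab}=\frac{dM_{kl}}{\sqrt{n_kn_l}}=\omega f(a/n,b/n)+\cO(\omega/n).
\]
So $\E\bA-\bA_0$ has entries $\cO(\omega)$ on the diagonal and $\cO(\omega/n)$ off it, and its norm is $\cO(\omega)$. By Weyl's inequality,
\begin{equation}\label{eq:t}
\lambda_i(\bA)=m+t+\cO(\omega),\qquad\text{where } t=\lambda_i(\bA_0+\bW)-m .
\end{equation}

\step{Step 2: The trial vector.}
Let $\bz=\bW\bu$. One step of the power method, and its residual, are
\[
\bx=\frac{(\bA_0+\bW)\bu}{m}=\bu+\frac{\bz}{m},\qquad
\by=(\bA_0+\bW)\bx-m\bx=\frac{(\bA_0+\bW)\bz}{m}.
\]
By Lemma \ref{lem:walks}, $Q_1$ and all the $\bu_j^T\bz$ are $\OL(1)$, $Q_2$ and $Q_3$ are $\OL(d)$, and $Q_4$ is $\OL(d^2)$. Since $\bA_0\bz=d\sum_j\theta_j(\bu_j^T\bz)\bu_j$, both $\|\bA_0\bz\|$ and $\bz^T\bA_0\bz$ are $\OL(d)$. Therefore
\begin{align}
\|\bx\|^2&=1+\frac{2Q_1}{m}+\frac{Q_2}{m^2}=1+\OL(1/d),\label{eq:x}\\
\|\by\|&\le\frac{\|\bA_0\bz\|+\sqrt{Q_4}}{m}=\OL(1),\label{eq:y}\\
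\bx^T\by&=Q_1+\frac{Q_2}{m}+\frac{\bz^T\bA_0\bz+Q_3}{m^2}=Q_1+\frac{Q_2}{m}+\OL(1/d).\label{eq:xy}
\end{align}

\step{Step 3: The eigenvalue.}
Let $\Omega$ be the event $\|\bW\|\le g$. On $\Omega$, inequality (\ref{eq:KT}) holds with $\bm H=\bA_0$ and $\bm E=\bW$, and $\|\bx\|\ge1-g/m\ge1/2$. With (\ref{eq:y}) and (\ref{eq:xy}), this shows that $t\,1_\Omega=\OL(1)$. By (\ref{eq:x}), replacing $t\|\bx\|^2$ by $t$ in (\ref{eq:KT}) then costs only $\OL(1/d)$, so
\[
(t-Q_1-Q_2/m)\,1_\Omega=\OL(1/d).
\]
The indicator can be dropped. Indeed $|t|\le\|\bW\|\le n$, so the bracket is always $\cO(n^2)$, while for every fixed $k$
\begin{equation}\label{eq:bad}
\mathbb P(\Omega^c)\le g^{-2k}\,\E\tr\bW^{2k}=\cO(nd^{-k})=\cO(n^{1-k/3}).
\end{equation}
Finally, Lemma \ref{lem:walks} and (\ref{eq:T}) give $Q_2/m=T_{ii}/\theta_i+\OL(\omega+n^{-1/2})$, and $n^{-1/2}=\sqrt{\omega/d}\le\omega+1/d$. Substituting into (\ref{eq:t}) proves (\ref{eq:main}). \hfill$\square$

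\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:finite}}\label{app:theorem}

\step{Step 1: Fluctuations.}
Subtracting from (\ref{eq:main}) its expectation gives
\[
\frac{\lambda_i(\bA)-\E\lambda_i(\bA)}{\sqrt\omega}=\frac2{\sqrt\omega}\sum_{a<b}\bu_i(a)\bu_i(b)W_{ab}+\OL(\eta_n).
\]
Part (b) follows from (\ref{eq:Gamma}) and the Cauchy-Schwarz inequality. The summands, viewed as vectors indexed by $i\in\cI$, are independent, centered and bounded by $\cO(1/(n\sqrt\omega))=o(1)$. The covariance of their sum tends to $\Gamma$ by (\ref{eq:Gamma}). The Lindeberg central limit theorem gives (a).

\step{Step 2: Means.}
Taking expectations in (\ref{eq:main}) gives
\[
\E\lambda_i(\bA)=d\theta_i+T_{ii}/\theta_i+\cO(\omega+1/d).
\]
Define $\bm K$ by the first expression in (\ref{eq:K}). Then $\|\bm K\|=\cO(1)$ and $K_{ii}=T_{ii}/\theta_i$. Inequality (\ref{eq:KT1}), with $\bm H=d\,\diag(\theta_1,\dots,\theta_c)$, $\bm E=\bm K$ and $g=\gamma d/2$, gives
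\[
\lambda_i(\bB^*)=d\theta_i+T_{ii}/\theta_i+\cO(1/d).
\]
This proves the estimate in Corollary \ref{cor:finite}. By (\ref{eq:T}) and $\be_j^T\be_l=\delta_{jl}+\cO(1/n)$, we have $\|\bB-\bB^*\|=\cO(\omega+1/d)$, so Weyl's inequality gives (c).

\step{Step 3: Finite sums.}
By (\ref{eq:vectors}), $\int_{S_k}r_ir_j=\bv_i(k)\bv_j(k)$, which gives the formula for $\Gamma_{ij}$. By (\ref{eq:f}), $T_{jl}=\sum_k\theta_k\int r_jr_lr_k\int r_k$. Evaluating these integrals of step functions gives the second expression in (\ref{eq:K}). \hfill$\square$

\section{Proofs of Lemmas \ref{lem:first} and \ref{lem:J}}\label{app:J}

\begin{proofof}{Lemma \ref{lem:first}}
Write $\bM=\diag(s_1p_1,\dots,s_cp_c)+\bm E$. The matrix $\bm E$ has zero diagonal and Frobenius norm at most $q\le\gamma/2$. Weyl's inequality gives $|\theta_i-s_ip_i|\le\gamma/2$, so $\cI=\{1,\dots,c\}$. Inequality (\ref{eq:KT1}) with $g=\gamma$ improves this to $\theta_i=s_ip_i+\cO(q^2)$. Since $\E\lambda_i(\bA)=d\theta_i+\cO(1)$ by (\ref{eq:main}), the bound on $\xi_i$ follows.

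For $k\ne i$, the equation $(\theta_i-s_kp_k)\bv_i(k)=(\bm E\bv_i)(k)$ shows that $\bv_i(k)=\cO(q)$, and hence $\bv_i(i)^2=1-\cO(q^2)$. Thus $\bv_i\circ\bv_i$ is within $\cO(q^2)$ of the $i$-th coordinate vector, and $\bv_i\circ\bv_j=\cO(q)$ for $j\ne i$. Inserting these into $\Gamma_{ij}=2(\bv_i\circ\bv_j)^T\bM_f(\bv_i\circ\bv_j)$ gives the second bound.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:J}}
By Lemma \ref{lem:first} and Theorem \ref{thm:main}(b), uniformly in $\bm P$,
\[
\E[\lambda_i\mid\bm P]=ds_i\big(P_i+\xi_i(\bm P)\big),\qquad
\Cov(\lambda_i,\lambda_j\mid\bm P)=\omega\big(2P_i\delta_{ij}+\cO(\epsilon^2+\eta_n)\big).
\]
Averaging the first identity gives (\ref{eq:J1}). The law of total covariance gives
\[
\frac{\Cov(\lambda_i,\lambda_j)}{d^2s_is_j}=\Cov_J\big(P_i+\xi_i(\bm P),P_j+\xi_j(\bm P)\big)+\frac{2\delta_{ij}\E_JP_i+\cO(\epsilon^2+\eta_n)}{n^2\omega s_is_j}.
\]
Substituting (\ref{eq:J1}) for $\E_JP_i$ and using $1/d\le\eta_n$ gives (\ref{eq:J2}).
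\end{proofof}

\section{Sparser graphs}\label{app:sparse}

This supplement shows that resolvents can also be avoided below the range (\ref{eq:range}). For $c=1$ it reaches the threshold $d\gg\log n$, which \cite{D} records as a conjecture of Erd\H{o}s et al.

\begin{proposition}\label{prop:sparse}
Replace (\ref{eq:range}) by $\log n\ll d\ll n$. Then Proposition \ref{prop:main} and Theorem \ref{thm:main} remain true, with $o(1)$ in place of $\cO(\eta_n)$ in part (b).
\end{proposition}

Lugosi, Mendelson and Zhivotovskiy \cite{LMZ} bound the variance of the top eigenvalue of an Erd\H{o}s-R\'enyi graph by combining the Efron-Stein inequality with delocalization of the eigenvector. We apply their strategy to the eigenvalue minus its linear part. Three standard inequalities are used.
\begin{enumerate}
\item \emph{Bernstein} \cite[Theorem 1.4]{Tr}. If $\bm X_e$ are independent centered symmetric $N\times N$ matrices with $\|\bm X_e\|\le1$ and $\|\sum_e\E\bm X_e^2\|\le d$, then $\mathbb P(\|\sum_e\bm X_e\|\ge\delta d)\le2Ne^{-\delta^2d/3}$ for $0<\delta\le1$.
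\item \emph{Efron-Stein} \cite[Theorem 3.1]{BLM}. Let $\bA^{ab}$ be $\bA$ with the edge $ab$ flipped. For every real function $F$,
\[
\Var F(\bA)\le\sum_{a<b}\Var(A_{ab})\,\E\big(F(\bA^{ab})-F(\bA)\big)^2 .
\]
\item \emph{Riesz-Thorin} \cite[Theorem 6.27]{Fo}. The operator norms on $\ell_4$, $\ell_2$ and $\ell_\infty$ satisfy $\|\bW\|_{4\to4}^2\le\|\bW\|\,\|\bW\|_{\infty\to\infty}$.
\end{enumerate}

\begin{proofof}{Proposition \ref{prop:sparse}}
We keep the notation of \ref{app:expansion}.

\step{Step 1: Reduction to a variance bound.}
Let $\delta=(\log n/d)^{1/4}\to0$. Let $\Omega'$ be the event that $\|\bW\|\le\delta d$ and all degrees are at most $2d$. Bernstein's inequality, with $N=n$ for $\bW$ and $N=1$ for each degree, shows that $\Omega'$ fails with probability smaller than any power of $n$. This replaces (\ref{eq:bad}), and the proofs of Proposition \ref{prop:main} and Theorem \ref{thm:main}(c) are otherwise unchanged. Parts (a) and (b) follow as before once we show that
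\[
F(\bA)=\lambda_i(\bA)-\bu^T\bA\bu
\]
has variance $o(\omega)$.

\step{Step 2: The eigenvector.}
The estimates in this step are uniform on $\Omega'$. There $\|\bA-\bA_0\|=o(d)$, so $\lambda_i(\bA)=m+o(d)$ is at distance at least $g$ from zero and from the other eigenvalues of $\bA$. Its unit eigenvector $\bphi$ satisfies $\|\bA_0\bphi-m\bphi\|=o(d)$. The gap of $\bA_0$ then gives, in Frobenius norm,
\[
\|\bphi\bphi^T-\bu\bu^T\|_F^2=2\big(1-(\bu^T\bphi)^2\big)=o(1).
\]
The absolute row sums of $\bW$ are at most $3d$, so $\|\bW\|_{4\to4}\le\sqrt{3\delta}\,d$. The entries of $(\E\bA)\bphi$ are at most $\omega\sqrt n$ in absolute value. Hence
\[
g\|\bphi\|_4\le\|\bA\bphi\|_4\le dn^{-1/4}+\sqrt{3\delta}\,d\,\|\bphi\|_4,
\]
which gives $\|\bphi\|_4^4=\cO(1/n)$.

\step{Step 3: Flipping one edge.}
On $\Omega'$, apply (\ref{eq:KT1}) with $\bm H=\bA$, $\bm E=\bA^{ab}-\bA$, and $g/2$ in place of $g$. This gives
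\[
|F(\bA^{ab})-F(\bA)|\le2\,|\bphi(a)\bphi(b)-\bu(a)\bu(b)|+\frac4g\big(\bphi(a)^2+\bphi(b)^2\big).
\]
The sum of the squares over $a<b$ is therefore
\[
\cO\big(\|\bphi\bphi^T-\bu\bu^T\|_F^2+nd^{-2}\|\bphi\|_4^4\big)=o(1).
\]
Off $\Omega'$ the same sum is at most $2n^2$ by Weyl's inequality, so its expectation is $o(1)$. Since $\Var(A_{ab})\le\omega$, the Efron-Stein inequality gives $\Var F(\bA)=o(\omega)$.
\end{proofof}

\begin{thebibliography}{99}
\bibitem{Aa} B. Aalipur, Distributional limits for eigenvalues of graphon kernel matrices, arXiv:2601.04584.
\bibitem{ALMPST} A. Athreya, V. Lyzinski, D. J. Marchette, C. E. Priebe, D. L. Sussman, M. Tang, A central limit theorem for scaled eigenvectors of random dot product graphs, arXiv:1305.7388.
\bibitem{BCH} B. Bhattacharya, A. Chakrabarty, R. S. Hazra, Outlier eigenvalues and eigenvectors of generalized Wigner matrices with finite-rank perturbations, arXiv:2601.10204.
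\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{CTP} J. Cape, M. Tang, C. E. Priebe, The Kato-Temple inequality and eigenvalue concentration with applications to graph inference, Electron. J. Stat. 11 (2017); arXiv:1603.06100.
\bibitem{CCH} A. Chakrabarty, S. Chakraborty, R. S. Hazra, Eigenvalues outside the bulk of inhomogeneous Erd\H{o}s-R\'enyi random graphs, J. Stat. Phys. 181 (2020); arXiv:1911.08244.
\bibitem{D} S. Diaconu, Two CLTs for sparse random matrices, arXiv:2210.09625.
\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau, J. Yin, Spectral statistics of Erd\H{o}s-R\'enyi graphs I: Local semicircle law, Ann. Probab. 41 (2013) 2279--2375.
\bibitem{FFHL} J. Fan, Y. Fan, X. Han, J. Lv, Asymptotic theory of eigenvectors for random matrices with diverging spikes, arXiv:1902.06846.
\bibitem{FM} D. Ferguson, F. G. Meyer, Probability density estimation for sets of large graphs with respect to spectral information using stochastic block models, arXiv:2207.02168.
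\bibitem{Fo} G. B. Folland, Real Analysis, 2nd ed., Wiley, 1999.
\bibitem{FK} Z. F\"uredi, J. Koml\'os, The eigenvalues of random symmetric matrices, Combinatorica 1 (1981) 233--241.
\bibitem{J} S. Janson, The first eigenvalue of random graphs, Combin. Probab. Comput. 14 (2005) 815--828.
\bibitem{K} T. Kato, On the upper and lower bounds of eigenvalues, J. Phys. Soc. Japan 4 (1949) 334--339.
\bibitem{LMZ} G. Lugosi, S. Mendelson, N. Zhivotovskiy, Concentration of the spectral norm of Erd\H{o}s-R\'enyi random graphs, arXiv:1801.02157.
\bibitem{SS} G. W. Stewart, J.-G. Sun, Matrix Perturbation Theory, Academic Press, 1990.
\bibitem{T} M. Tang, The eigenvalues of stochastic blockmodel graphs, arXiv:1803.11551.
\bibitem{Te} G. Temple, The theory of Rayleigh's principle as applied to continuous systems, Proc. Roy. Soc. London A 119 (1928) 276--293.
\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389--434.
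\end{thebibliography}
\end{document}
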